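# The Price of a Stale Buffer in Model-Based Reinforcement Learning under Time-Varying Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based reinforcement learning agents usually train on minibatches drawn uniformly from a replay buffer. Iten et al. argue that this buffer must be reset or windowed when the dynamics drift, but they give no lower bound. We determine what a stale buffer costs. Consider $N$ episodes, a variation budget $P$, a buffer of $p\ge (N/P)^{2/3}$ episodes, and $b$ uniform draws per episode, and let each record carry one of $K$ tags. For kernelized dynamics with polylogarithmic information gain, the minimax dynamic regret is, up to logarithmic factors and capped at $N$,
$$P^{1/3}N^{2/3}+(PN)^{1/2}(p/b)^{1/4}+P^{3/5}(Np/b)^{2/5}K^{-1/5}.$$
The lower bound holds on a scalar system, against agents with unlimited memory and computation. With bounded drift and batch size, a buffer that never forgets has optimal regret $N^{4/5}$. Timestamps improve this to $N^{3/4}$, and resets improve it to $N^{2/3}$.

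## I. INTRODUCTION

### A. Motivation and Setting

Wear and changing loads alter a controlled system, so its recorded transitions become outdated. Iten et al. [1] study this problem for episodic model-based reinforcement learning (MBRL), with dynamics that drift in a reproducing kernel Hilbert space (RKHS). They reset or window the data of an optimistic algorithm [2]. For polylogarithmic information gain and the best buffer length, their dynamic regret bound is $\tilde O(P^{1/4}N^{3/4})$.

Their main message is that restricting the buffer is essential. The evidence is that their upper bound becomes vacuous for a growing buffer, and that a growing-buffer baseline fails in experiments. This leaves open whether the fault lies with the buffer or with that baseline. Their neural implementation trains on replayed minibatches and has other ways to adapt, including soft parameter resets and a tuned exploration weight. We therefore ask: *how well can any agent track drifting dynamics if it learns by uniform replay from a given buffer?*

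Our contributions are the following.

- **Formulation:** We model an agent that is arbitrary, except that it receives its data through uniform replay.
- **Lower bound:** We bound the regret of every such agent from below, for growing, reset and sliding-window buffers.
- **Algorithm:** We match this bound for general nonlinear RKHS dynamics, up to factors of information gain and $\log N$.
- **Insight:** At constant batch size, no agent with an untagged growing buffer can match the guarantee of [1]. Sublinear regret is still possible, up to a threshold at $P\approx N^{1/3}$.

## II. RELATED WORK

### A. Learning under Non-Stationarity

Stationary RKHS dynamics are treated in [2], [3]. Under a variation budget, the rate $P^{1/3}N^{2/3}$ and the random-sign block construction behind its lower bound are due to Besbes et al. [4]. The same exponent appears in tabular and linear models [5]–[7]. These works give each observation to the learner immediately, so their lower bounds cannot distinguish one buffer from another. The first term of our rate is this classical term. To our knowledge the other two are new, both as lower and as upper bounds.

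### B. Replay and Delayed Feedback

Buffer age and replay volume are studied empirically in [8], [9], and replay retention under dynamics shifts in [10].

Replay also acts as a random delay. Lower bounds for fixed delays in changing environments [11], [12] use that no feedback about a change arrives before the delay has elapsed. That argument fails here, because some fresh records are replayed early. Anonymous and unknown delays are studied for static regret in [13], [14]. Our third term arises from differentiating a noisy cumulative sum, as in change-point estimation from indirect observations [15]. The added difficulty is that the agent can use its actions to mark fresh data.

Our algorithm borrows several tools: decision making from approximate expectations [16], Scheffé-type tests [17], the eluder argument [18], greedy kernel approximation [19], and elimination under misspecification [20]. As in [7], we treat local drift as misspecification.

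## III. PROBLEM FORMULATION

### A. Control Objective

We use the model of [1]. Write $z=(x,u)\in\mathbb R^{d_x}\times\mathcal U$. Episode $n\le N$ starts at $x_0\sim\rho$ and evolves as
$$x_{t+1}=f_n^*(z_t)+w_t,\qquad u_t=\pi_n(x_t),\qquad w_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I).$$
For a horizon $T\ge2$ and a known reward $r$ with values in $[0,R_{\max}]$, let $J(\pi,f)=\mathbb E^{\pi,f}\sum_{t=0}^{T-1}r(z_t)$. The dynamic regret over a policy class $\Pi$ is
$$R_N=\sum_{n=1}^N\Big[\sup_{\pi\in\Pi}J(\pi,f_n^*)-J(\pi_n,f_n^*)\Big].$$

### B. Drift Model

Let $k$ be a kernel with $k(z,z)\le1$. We call $f$ *admissible* if $\|f_j\|_{\mathcal H_k}\le B$ for each coordinate $j$. The sequence $(f_n^*)$ is admissible, is fixed in advance, and satisfies
$$\sum_{n<N}\sum_{j\le d_x}\|f^*_{n+1,j}-f^*_{n,j}\|_{\mathcal H_k}\le P .$$
We assume $N\ge3$ and $1\le P\le N$. The agent knows everything except the sequence $(f_n^*)$. The information gain $\gamma_N$ is the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf G)$ over Gram matrices $\mathbf G$ of at most $NT$ points, with repetitions allowed.

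### C. Replay Model

In episode $n$ the agent chooses $\pi_n\in\Pi$ and a *tag* in $\{1,\dots,K\}$. The *record* $\omega_n$ consists of this tag and the trajectory $(z_t,x_{t+1})_{0\le t<T-1}$. Thus $K=1$ gives a plain buffer, and $K=N$ allows timestamps.

The buffer $\mathcal D_n$ has capacity $p\le N$ and holds the records of the following episodes:

- *Reset buffer:* $p\lfloor (n-1)/p\rfloor+1,\dots,n$.
- *Sliding window:* $\max\{1,n-p+1\},\dots,n$.

For $p=N$ both are the *growing buffer*.

At the end of episode $n$ the agent receives $b\ge1$ independent uniform draws from $\mathcal D_n$, without their indices. It receives no other data. It may randomize, remember everything it has received, and compute without limit. Records are almost surely distinct, so it recognizes repeated draws.

The model covers any network, optimizer, soft-reset schedule or exploration bonus that is driven by uniform minibatches. It excludes prioritized replay and direct monitoring of rollouts. Direct access to the data is the case $p=b=1$.

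### D. Resolution of a Buffer

Define the *replay time* $\tau=p/b$ and
$$\psi(L)=\max\Big\{\frac1{\sqrt L},\ \frac{\sqrt\tau}{L},\ \frac{\tau}{\sqrt{KL^3}}\Big\}.$$
Let $L_*$ solve $N\psi(L_*)=PL_*$. Our rate is
$$\Psi=PL_*=\max\big\{P^{1/3}N^{2/3},\ (PN)^{1/2}\tau^{1/4},\ P^{3/5}(N\tau)^{2/5}K^{-1/5}\big\}.\tag{1}$$
Constants $C,C_1,C_2$ depend only on $T,d_x,\sigma,B,R_{\max}$. We write $\Phi$ for the standard normal distribution function.

## IV. LEARNING FROM A STALE BUFFER

We show that $\psi(L)$ is the size of the smallest change that an agent can reliably follow within $L$ episodes. Proofs are in the Appendix.

### A. Drift That Cannot Be Seen

The *scalar system* has a single drifting actuator gain:
$$x_1=\theta_nu+w_0,\qquad x_0=0,\qquad u\in\{-1,1\},\qquad r(x,u)=\mathbf 1\{x>0\}.$$
Here $T=2$, $\sigma=B=1$, $k(z,z')=uu'$, and policies are constant. The return is $\Phi(\theta_nu)$, and the variation is $\sum_n|\theta_{n+1}-\theta_n|$. Each record holds one transition. We write $u_n$ for the input in episode $n$.

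**Lemma 1 (Hidden drift).** *Let $L\in\{1,\dots,N\}$ and $0<\Delta\le\min\{\frac12,\,3\cdot10^{-4}\psi(L)\}$. There are disjoint blocks of $L$ consecutive episodes with the following property. Set $\theta_n=\pm\Delta$ on each block, with independent fair signs, and $\theta_n=0$ elsewhere. Then, for every agent, the expected number of block episodes with $\theta_nu_n\le0$ is at least $N/32$.*

An agent can make fresh records stand out by switching to a tag or input that it has rarely used. The proof bounds the total benefit of all such strategies with a potential function.

### B. Recent Averages Without Forgetting

Divide time into *rounds* of $L=2h\le p$ consecutive episodes. Successive rounds use the $K$ tags cyclically. Rounds do not cross resets, so fewer than $L$ episodes are left over before each reset. Within a round, policies are drawn independently from a distribution $q$ chosen at its start.

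Consider the round $n_0+1,\dots,n_0+L$, and ignore all records with other tags. For a function $g$ of a trajectory, set
$$\hat S_n=\sum_{\substack{\text{distinct }\omega\text{ drawn}\\ \text{before episode }n}}g(\omega)+\frac{|\mathcal D_n|}{b}\sum_{\substack{\text{draws }\omega\\ \text{in episode }n}}g(\omega)\,\mathbf 1\{\omega\text{ not drawn before episode }n\},$$
$$\hat g=\frac1{h^2}\sum_{i=1}^h\big(\hat S_{n_0+h+i}-\hat S_{n_0+i}\big).$$
Records that were already seen add no variance, and the differences cancel the old data. Define weights $a_n=h^{-2}\,\#\{1\le i\le h: n_0+i<n\le n_0+h+i\}$. They are supported on the round, sum to one, and are at most $1/h$.

**Lemma 2 (Recent averages).** *Let $\mathcal G$ be a finite set of $[-1,1]$-valued functions, let $\Lambda=\log(4|\mathcal G|N^3)$, and assume $\Lambda\psi(L)^2\le1$. For a sliding window with $p<N$, assume also $b\ge3\log N$. With probability at least $1-2N^{-2}$, for every round and every $g\in\mathcal G$,*
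$$\Big|\hat g-\sum_na_n\,\mathbb E_{\pi\sim q}\mathbb E^{\pi,f_n^*}g\Big|\le\varepsilon:=20\,\psi(L)\sqrt{\Lambda\log N}.$$

### C. Scoring Models Under Drift

Write $\|g\|_\infty=\sup_z\|g(z)\|_2$ and $\|g\|_{\pi,f}=\mathbb E^{\pi,f}\frac1{T-1}\sum_{t<T-1}\|g(z_t)\|_2$. Let $d=\lfloor\gamma_N\rfloor+1$. The next lemma collects two standard facts.

**Lemma 3.** *(i) The trajectory laws of $\pi$ under $f$ and $f'$ are within total variation $T\|f-f'\|_{\pi,f'}/\sigma$. Hence $|J(\pi,f)-J(\pi,f')|\le C_1\|f-f'\|_{\pi,f'}$, where $C_1=R_{\max}T^2/\sigma$.*

*(ii) Suppose $d\le N$. There are a subspace $\mathcal V\subset\mathcal H_k$ of dimension at most $d$ and a finite admissible set $\mathcal F\subset\mathcal V^{d_x}$ with $\log|\mathcal F|\le Cd\log N$, such that every admissible $f$ is within $C\sqrt{d/N}$ of $\mathcal F$ in $\|\cdot\|_\infty$.*

Any two admissible functions are within $B'=2B\sqrt{d_x}$ of each other in $\|\cdot\|_\infty$. Let $\mathcal A$ be the grid $1/N,2/N,4/N,\dots$, ending at its first value that is at least $B'$. We take $\mathcal G$ to be the set of tests
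$$g_{f,f',\alpha}=\frac1{T-1}\sum_{t<T-1}\mathbf 1\{\|f(z_t)-f'(z_t)\|_2>4\alpha\}\,\operatorname{sign}\big(\|x_{t+1}-f(z_t)\|_2-\|x_{t+1}-f'(z_t)\|_2\big)$$
with $f,f'\in\mathcal F$ and $\alpha\in\mathcal A$. Then $\Lambda\le Cd\log N$.

The *score* $\hat\delta(f)$ in a round is the least $\alpha\in\mathcal A$ such that $\hat g_{f,f',\alpha'}\le\varepsilon$ for all $f'\in\mathcal F$ and all grid values $\alpha'\ge\alpha$. It exists because the tests vanish at the top of the grid.

**Lemma 4 (Scores).** *Work on the event of Lemma 2. Suppose a round plays $\pi$ with probability at least $\eta$. Suppose $\bar f\in\mathcal F$ and $\delta\in\mathcal A$ satisfy $\|f_n^*-\bar f\|_\infty\le\delta$ throughout the round. Then $\hat\delta(\bar f)\le\delta$ and, for a constant $C_2\ge B'$,*
$$\|f-\bar f\|_{\pi,\bar f}\le C_2\big(\hat\delta(f)+\delta+\varepsilon/\eta\big)\qquad\text{for all }f\in\mathcal F.$$

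The drift $\delta$ is not divided by $\eta$, although the agent need not know which policy produced a record. This allows exploration with very small probability.

## V. MODEL-BASED RL FROM A STALE BUFFER

Elimination algorithms usually limit the cost of early exploration by starting with short rounds. Short rounds are nearly invisible through replay. We instead fix the round length and double the *probability* of exploring, while an incumbent policy plays the remaining episodes.

Let $\Pi_0$ contain a $1/N$-optimal policy for each $f\in\mathcal F$. Let $M$ be the least positive integer with $2^M>(1+MN^2)^{dd_x}$, so that $M\le Cd\log N$ when $d\le N$. Set
$$L=2\lfloor L_*/2\rfloor,\qquad \lambda=C_1C_2\sqrt M,\qquad j_*=\lceil\log_2N\rceil,\qquad \eta_j=2^{j-j_*}.$$

**Algorithm 1.** Start with any incumbent in $\Pi_0$, and repeat the following *epoch* until episode $N$. Leftover episodes play the incumbent and belong to the epoch of the preceding round.

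1. For each *phase* $j=0,\dots,j_*$:
   - Set $\hat\delta_{1:0}\equiv0$.
   - For $i=1,\dots,M$, choose $(\pi^i,f^i,\tilde f^i)\in\Pi_j\times\mathcal F^2$ to maximize
   $$J(\pi,f)-J(\pi,\tilde f)-\lambda\hat\delta_{1:i-1}(f)-\lambda\hat\delta_{1:i-1}(\tilde f).\tag{2}$$
   Play one round, using $\pi^i$ with probability $\eta_j$ and the incumbent otherwise. From its scores $\hat\delta_i$, set $\hat\delta_{1:i}=\max\{\hat\delta_{1:i-1},\hat\delta_i\}$.
   - Let $\hat f_j$ minimize $\hat\delta_{1:M}$, and set
   $$\Pi_{j+1}=\Big\{\pi\in\Pi_j:\ J(\pi,\hat f_j)\ge\max_{\pi'\in\Pi_j}J(\pi',\hat f_j)-4\lambda\varepsilon/\eta_j\Big\}.$$
2. Choose any member of $\Pi_{j_*+1}$ as the incumbent of the next epoch.

**Lemma 5 (Accuracy of a phase).** *Work on the event of Lemma 2. Suppose $\bar f\in\mathcal F$ and $\delta\in\mathcal A$ satisfy $\|f_n^*-\bar f\|_\infty\le\delta$ throughout a completed phase $j$. Then*
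$$|J(\pi,\hat f_j)-J(\pi,\bar f)|\le6\lambda\delta+2\lambda\varepsilon/\eta_j\qquad\text{for all }\pi\in\Pi_j.$$

## VI. THEORETICAL ANALYSIS

### A. Main Regret Bounds

**Theorem 1 (Lower bound).** *For either buffer type, all $p,b,K$, and every agent, there is a gain sequence for the scalar system with variation at most $P$ such that*
$$\mathbb ER_N\ge10^{-6}\min\{N,\Psi\}.$$
*For the input set $[-1,1]$, the same holds with the third term of (1) omitted.*

**Theorem 2 (Upper bound).** *Let $(N/P)^{2/3}\le p\le N$. For a sliding window with $p<N$, assume $b\ge3\log N$. In every problem of Section III, there is an agent such that, for all admissible sequences with variation at most $P$,*
$$\mathbb ER_N\le C(1+\gamma_N)^{3/2}(\log N)^{7/2}\,\Psi .$$
*Whenever this bound is nontrivial, the agent is Algorithm 1.*

The scalar system has $\gamma_N=O(\log N)$. Under the conditions of Theorem 2, the minimax regret is therefore $\tilde\Theta(\min\{N,\Psi\})$. This holds both on that system and in the worst case over problems with polylogarithmic information gain.

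### B. Interpretation

For constant batch size, the theorems give the following rates, up to logarithms and capped at $N$.

| Buffer | Minimax regret | Regret is linear from |
|---|---|---|
| Growing, untagged | $P^{3/5}N^{4/5}$ | $P\asymp N^{1/3}$ |
| Growing, timestamped | $P^{1/2}N^{3/4}$ | $P\asymp N^{1/2}$ |
| Reset every $\lceil(N/P)^{2/3}\rceil$ episodes | $P^{1/3}N^{2/3}$ | $P\asymp N$ |

*When the buffer must be restricted.* The first row exceeds the bound $P^{1/4}N^{3/4}$ of [1] by a power of $N$, already at $P=1$. At $P=N^{1/3}$, every agent with an untagged growing buffer has linear worst-case regret, while resets give $\tilde O(N^{7/9})$. In this regime the necessity claimed in [1] holds for all uniform-replay agents.

*When it need not be.* For any fixed $c>0$ and $P\le N^{1/3-c}$, sublinear regret is possible with one draw per episode and no deletion. The agent cancels the stale data itself.

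*How to size the buffer.* For every $K$, the classical term dominates (1) exactly when $p/b\le(N/P)^{2/3}$. More replay can therefore replace forgetting. Up to logarithms, a growing buffer attains the classical rate if and only if $b\gtrsim N^{1/3}P^{2/3}$.

## VII. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

Under uniform replay, the cost of stale data is governed by the replay time $p/b$ and the number of tags. Beyond the threshold $(N/P)^{2/3}$, no change to the model, optimizer or exploration rule removes this cost. Below the threshold, the exponent $3/4$ of [1] improves to the optimal $2/3$.

### B. Future Works

Algorithm 1 needs to know $P$ and is not computationally efficient. We have not optimized its dependence on $\gamma_N$ or $T$. The third term of the lower bound uses a finite input set, since continuous inputs can themselves encode tags. Our hard gains also oscillate, so the cost of a stale buffer under monotone wear remains open.

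## APPENDIX: PROOFS

### A. Lower Bound

**Proof of Lemma 1.** Write $\psi=\psi(L)$.

*Placing the blocks.* If $\tau\le8L$, use $\lfloor N/L\rfloor$ consecutive blocks.

Otherwise, consider the stretches $\{ip+j:\ p/2\le j\le p\}$ for $0\le i<\lfloor N/p\rfloor$. Each has at least $p/2$ episodes, and together they have at least $N/4$. During a stretch, either buffer holds at least $p/2$ records, and no record written in that stretch is deleted. Let $m=\lfloor\tau/(2L)\rfloor\ge\tau/(4L)$. Pack each stretch with as many *groups* of $m$ consecutive blocks as fit. Since $mL\le\tau/2\le p/2$, the groups cover at least half of each stretch.

In both cases the blocks cover at least $N/8$ episodes.

*Reduction to testing.* Fix a block, with sign $s$. The *view* consists of the agent's random seed, all draws up to the end of the block, and some side information specified below. The side information does not change the agent's behavior. The part of the view available when the block begins is independent of $s$. In one case we will stop the view early.

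We show two facts:

1. The laws of the possibly stopped view under $s=1$ and $s=-1$ have KL divergence at most $1/8$.
2. The stopping probability, averaged over blocks, is at most $1/8$.

These facts suffice. By Pinsker's inequality, the two laws are within total variation $1/4$. For an episode $n$ in the block, $u_n\mathbf 1\{\text{not stopped}\}$ is a function of the stopped view. Hence
$$\Pr(su_n>0)\le\tfrac12+\tfrac18+\Pr(\text{stopped}).$$
The right side averages to at most $3/4$. The expected number of block episodes with $su_n\le0$ is thus at least $N/32$.

*Case 1: $\tau\le8L$.* As side information, give all earlier records and the index of every draw. Never stop. Only the first draw of a record from the current block has a conditional law that depends on $s$, and each such draw contributes at most $2\Delta^2$ to the divergence. Here $\psi^2\le64/L$, so the divergence is at most $2\Delta^2L\le128\Delta^2/\psi^2\le1/8$.

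*Case 2: $8L<\tau\le8KL$.* Use the same view. Each of the $bL$ draws in the block hits a record of that block with probability at most $2L/p$. Here $\psi^2\le8\tau/L^2$, so the divergence is at most $4\Delta^2L^2/\tau\le32\Delta^2/\psi^2\le1/8$.

*Case 3: $\tau>8KL$.* Now $\psi^2=\tau^2/(KL^3)$. The *label* of a record is its pair (tag, input), so there are $2K$ labels. Call a record of the current group *hidden* until it is first drawn. At any moment in the block, define for each label $\ell$:

- $A_\ell$, the number of hidden records at the start of the block;
- $W_\ell$, the number of records written so far in the block;
- $O_\ell$, the number of hidden records drawn so far in the block;
- $U_\ell=A_\ell+W_\ell-O_\ell$, the number now hidden;
- $Y_\ell=W_\ell+O_\ell$.

The side information is given at the start of the block. It consists of all records from before the group, with their indices, and the numbers $A_\ell^+$ of hidden records of each label that have gain $+\Delta$. All five counts above are functions of the view.

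*Step 1: the information in one draw.* The view determines which non-hidden records are in the buffer, and each is drawn with probability $1/|\mathcal D_n|$. A hidden record of label $\ell$ is drawn with probability $U_\ell/|\mathcal D_n|$. Given the view, these probabilities depend neither on $s$ nor on which records are hidden.

The noise of a hidden record has not yet affected the view. Suppose the draw is a hidden record of label $\ell$, with input $u$. Given the view and $s$, its next state has density
$$\alpha_s\varphi_++(1-\alpha_s)\varphi_-,$$
where $\varphi_\pm$ is the density of $\mathcal N(\pm\Delta u,1)$. Here $\alpha_sU_\ell$ is the conditional expected number of hidden label-$\ell$ records with gain $+\Delta$. That number always lies in $[A_\ell^+-O_\ell,\,A_\ell^++W_\ell]$. Therefore
$$|\alpha_1-\alpha_{-1}|\le\min\{1,Y_\ell/U_\ell\}.$$
Bound KL by $\chi^2$ and use the convexity of $1/x$. The divergence between the two mixtures is then at most
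$$(\alpha_1-\alpha_{-1})^2\int\frac{(\varphi_+-\varphi_-)^2}{\alpha_{-1}\varphi_++(1-\alpha_{-1})\varphi_-}\le(\alpha_1-\alpha_{-1})^2(e^{4\Delta^2}-1)\le8\Delta^2(\alpha_1-\alpha_{-1})^2.$$

We use the convention $0/0=0$. Since $A_\ell+Y_\ell=U_\ell+2O_\ell\le3\max\{U_\ell,Y_\ell\}$,
$$U_\ell\min\{1,Y_\ell/U_\ell\}^2\le\frac{Y_\ell^2}{\max\{U_\ell,Y_\ell\}}\le\frac{3Y_\ell^2}{A_\ell+Y_\ell}.$$
As $|\mathcal D_n|\ge p/2$, the conditional divergence of one draw is at most $48\Delta^2Q/p$, where
$$Q=\sum_\ell\frac{Y_\ell^2}{A_\ell+Y_\ell}.$$
The quantity $Q$ is nondecreasing during the block. Stop the view just before the first draw at which $Q>Q_0:=3200KL/m$. By the chain rule, the stopped view has divergence at most
$$bL\cdot\frac{48\Delta^2Q_0}{p}\le614400\,\frac{\Delta^2KL^3}{\tau^2}=614400\,\frac{\Delta^2}{\psi^2}\le\frac18.$$

*Step 2: stopping is rare.* Let $Q_i$ be the final value of $Q$ in block $i$ of a group. Evaluate all counts at the end of that block, and write $A_\ell'=A_\ell+W_\ell-O_\ell$. Then
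$$\frac{W_\ell}{\sqrt{A_\ell+W_\ell}}\le2\big(\sqrt{A_\ell+W_\ell}-\sqrt{A_\ell}\big)\le2\big(\sqrt{A'_\ell}-\sqrt{A_\ell}\big)+\frac{2O_\ell}{\sqrt{A_\ell+W_\ell}}.$$
It follows that
$$\sqrt{Q_i}\le\sum_\ell\frac{W_\ell+O_\ell}{\sqrt{A_\ell+W_\ell}}\le2\sum_\ell\big(\sqrt{A'_\ell}-\sqrt{A_\ell}\big)+3\sum_\ell\frac{O_\ell}{\sqrt{A_\ell+W_\ell}}.\tag{3}$$

At most $mL$ records are hidden at any time, so $\sum_\ell\sqrt{U_\ell}\le\sqrt{2KmL}$ always holds. Over the group, the first term on the right of (3) therefore telescopes to at most $2\sqrt{2KmL}$.

In the last sum of (3), a draw of a hidden label-$\ell$ record contributes at most $U_\ell^{-1/2}$, with $U_\ell$ evaluated just before that draw. The expected contribution of one draw is thus at most $(2/p)\sqrt{2KmL}$. The group has $bmL\le p/2$ draws. Altogether,
$$\frac1m\sum_{i=1}^m\mathbb E\sqrt{Q_i}\le\frac{5\sqrt{2KmL}}m=\frac{\sqrt{Q_0}}8.$$
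Markov's inequality bounds the average stopping probability by $1/8$. ∎

**Proof of Theorem 1.** Let $L_0=\min\{L_*,N/P\}\ge1$, $L=\lceil L_0\rceil\le N$, and $\Delta=10^{-4}PL_0/N\le10^{-4}$. Since $L_0\le L_*$ and $L\le2L_0$,
$$PL_0/N\le\psi(L_0)\le2^{3/2}\psi(L).$$
Hence Lemma 1 applies. There are at most $N/L$ blocks, so every realization of the gains has variation at most $2\Delta N/L\le P$.

A block episode with $\theta_nu_n\le0$ has regret at least $\Phi(\Delta)-\frac12\ge\Delta/3$. Averaged over the signs, the expected regret is therefore at least $N\Delta/96\ge10^{-6}\min\{N,\Psi\}$. Some fixed sign sequence attains this bound.

For inputs in $[-1,1]$, define $\psi$ and $\Psi$ with $K=\infty$. Only Cases 1 and 2 of Lemma 1 then occur, and they use only that $|u|\le1$. ∎

### B. Upper Bound

We use Freedman's inequality [21] in the following form. Let $X$ be a sum of martingale differences bounded by $a$ in absolute value, and let $V$ be the sum of their conditional variances. Then
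$$\Pr\big(|X|>\sqrt{2v\Lambda}+\tfrac23a\Lambda,\ V\le v\big)\le2e^{-\Lambda}.$$

**Proof of Lemma 2.** Write $\psi=\psi(L)$ and $\ell_0=\lceil3\tau\log N\rceil$. Let $\mathcal E$ be the event that every record that stays in the buffer for $\ell_0$ batches is drawn in one of its first $\ell_0$ batches. Then
$$\Pr(\mathcal E^c)\le N(1-1/p)^{b\ell_0}\le N^{-2}.$$

On $\mathcal E$, no record is deleted undrawn between two episodes of a round. For reset and growing buffers there is no such deletion at all. For a window, $b\ge3\log N$ gives $\ell_0\le p$.

Also on $\mathcal E$, the undrawn records in the buffer come from the last $\ell_0$ episodes. Tags are cyclic, so the number of these records with the current tag is at most
$$L+\ell_0/K\le\bar U:=2L+3\tau K^{-1}\log N.$$

Fix a round and a function $g$. Let $S_n$ be the sum of $g$ over records with the round's tag that lie in $\mathcal D_n$ or were drawn before episode $n$. Given everything before batch $n$, the mean of $\hat S_n$ is $S_n$. On $\mathcal E$ we have $S_n-S_{n-1}=g(\omega_n)$ for $n_0+2\le n\le n_0+L$. Therefore, on $\mathcal E$,
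$$\hat g=\sum_na_ng(\omega_n)+X,\qquad X=h^{-2}\sum_n\pm(\hat S_n-S_n),$$
with the signs from the definition of $\hat g$.

The variable $X$ is a sum of $bL$ martingale differences, one for each draw. Each is bounded by $2\tau/h^2\le8\psi^2$. On $\mathcal E$, each has conditional variance at most $\tau\bar U/(bh^4)$. The total variance is thus at most $16\tau\bar U/L^3\le80\psi^2\log N$. By Freedman's inequality, on $\mathcal E$ and outside an event of probability $2e^{-\Lambda}$,
$$|X|\le\psi\sqrt{160\Lambda\log N}+\tfrac{16}3\Lambda\psi^2.$$

Given the history at the start of the round, its trajectories are independent, and $\sum_na_n^2\le2/L$. By Hoeffding's inequality, $\sum_na_ng(\omega_n)$ is within $2\sqrt{\Lambda/L}\le2\psi\sqrt\Lambda$ of its conditional mean, except with probability $2e^{-\Lambda}$.

Since $\Lambda\psi^2\le1$, the two errors sum to at most $\varepsilon$. A union bound over $\mathcal G$ and at most $N$ rounds completes the proof. ∎

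**Proof of Lemma 3.** (i) Two Gaussians with covariance $\sigma^2I$ and means $y,y'$ are within total variation $\|y-y'\|_2/\sigma$. Consider the hybrid laws that use $f'$ for the first $t$ transitions and $f$ afterwards. Consecutive hybrids are within $\mathbb E^{\pi,f'}\|f(z_t)-f'(z_t)\|_2/\sigma$. Sum over $t$, and use that the total reward lies in $[0,R_{\max}T]$.

(ii) Let $\varsigma=e\sigma\sqrt{2d/N}$. Choose points $z^1,z^2,\dots$ for as long as possible, so that each $k(z^i,\cdot)$ is at distance greater than $\varsigma$ from the span of its predecessors.

Suppose $d$ points are chosen. Their Gram matrix satisfies $\det\mathbf G>\varsigma^{2d}$. Repeating each point $\nu=\lfloor N/d\rfloor\ge N/(2d)$ times gives
$$\gamma_N\ge\tfrac12\log\det(I+\nu\sigma^{-2}\mathbf G)\ge\tfrac d2\log(\nu\varsigma^2/\sigma^2)\ge d,$$
a contradiction.

The process therefore stops with a span $\mathcal V$ of dimension less than $d$ that is within $\varsigma$ of every $k(z,\cdot)$. Projecting each coordinate onto $\mathcal V$ preserves admissibility and changes its values by at most $B\varsigma$. Let $\mathcal F$ be the $d_x$-fold product of a $1/N$-net of the radius-$B$ ball of $\mathcal V$. Such a net needs at most $(1+2BN)^d$ points. ∎

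**Proof of Lemma 4.** Let $\alpha\ge\delta$, and suppose $\zeta=\|f(z_t)-\bar f(z_t)\|_2>4\alpha$. The sign in $g_{f,\bar f,\alpha}$ is that of
$$\Big\langle x_{t+1}-\frac{f(z_t)+\bar f(z_t)}2,\ \frac{\bar f(z_t)-f(z_t)}\zeta\Big\rangle.$$
Given $z_t$, this variable is Gaussian with variance $\sigma^2$ and mean at least $\zeta/2-\delta\ge\zeta/4$. Its sign has mean at least $2\Phi(\zeta/(4\sigma))-1\ge c\zeta$. Here $c=(2\Phi(B'/(4\sigma))-1)/B'$, and we used concavity and $\zeta\le B'$. Hence, for every policy $\pi'$ and every episode $n$ of the round,
$$\mathbb E^{\pi',f_n^*}g_{f,\bar f,\alpha}\ge c\,\max\{0,\ \|f-\bar f\|_{\pi',f_n^*}-4\alpha\}.\tag{4}$$

Since $g_{\bar f,f,\alpha}=-g_{f,\bar f,\alpha}$, Lemma 2 gives $\hat g_{\bar f,f,\alpha}\le\varepsilon$ for all $f$ and all grid values $\alpha\ge\delta$. Thus $\hat\delta(\bar f)\le\delta$.

Next take $\alpha=\max\{\hat\delta(f),\delta\}$, so that $\hat g_{f,\bar f,\alpha}\le\varepsilon$. Apply Lemma 2 and (4), and drop the nonnegative contribution of policies other than $\pi$. This gives
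$$2\varepsilon\ge\eta c\sum_na_n\big(\|f-\bar f\|_{\pi,f_n^*}-4\alpha\big).$$
By Lemma 3(i), $\|f-\bar f\|_{\pi,f_n^*}\ge\|f-\bar f\|_{\pi,\bar f}-B'T\delta/\sigma$. Rearranging proves the claim. ∎

**Proof of Lemma 5.** Write $\|\cdot\|_i=\|\cdot\|_{\pi^i,\bar f}$, and let $\Gamma_i$ be the maximum in (2). By Lemma 3(i), one of $f^i,\tilde f^i$, which we write as $\bar f+\xi_i$, satisfies
$$\Gamma_i\le2\big[C_1\|\xi_i\|_i-\lambda\hat\delta_{1:i-1}(\bar f+\xi_i)\big].\tag{5}$$

Give $\mathcal V^{d_x}$ the product Hilbert norm $|\cdot|$. Then $\|\cdot\|_i\le|\cdot|$ and $|\xi_i|\le B'$. Each $\|\cdot\|_i$ is a seminorm, so the Hahn–Banach theorem gives a vector $v_i$ with
$$\langle v_i,\xi_i\rangle=\|\xi_i\|_i,\qquad|\langle v_i,\cdot\rangle|\le\|\cdot\|_i.$$
In particular, $|v_i|\le1$.

Let $\mathbf V_i=N^{-2}I+\sum_{l<i}v_lv_l^\top$. If $v_i^\top\mathbf V_i^{-1}v_i>1$ for all $i\le M$, then
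$$2^M<\det\mathbf V_{M+1}/\det\mathbf V_1\le(1+MN^2)^{dd_x},$$
contrary to the choice of $M$. So fix an $i$ with $v_i^\top\mathbf V_i^{-1}v_i\le1$. The Cauchy–Schwarz inequality and Lemma 4 give
$$\|\xi_i\|_i\le\Big(\frac{B'^2}{N^2}+\sum_{l<i}\|\xi_i\|_l^2\Big)^{1/2}\le\frac{B'}N+C_2\sqrt M\Big(\hat\delta_{1:i-1}(\bar f+\xi_i)+\delta+\frac\varepsilon{\eta_j}\Big).$$

Substitute this into (5). The score terms cancel. Since $B'\le C_2$ and $1/N\le\delta$, we obtain $\Gamma_i\le4\lambda\delta+2\lambda\varepsilon/\eta_j$.

Finally, $\hat\delta_{1:i-1}\le\hat\delta_{1:M}$ and $\hat\delta_{1:M}(\hat f_j)\le\hat\delta_{1:M}(\bar f)\le\delta$. Evaluating (2) at $(\pi,\hat f_j,\bar f)$ and at $(\pi,\bar f,\hat f_j)$ gives $|J(\pi,\hat f_j)-J(\pi,\bar f)|\le\Gamma_i+2\lambda\delta$. ∎

**Proof of Theorem 2.** We always have $R_N\le R_{\max}TN$. This proves the claim if $d>N$. It also does so if $L_*<2$, because then $\Psi\ge N/3$.

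Otherwise $L_*/2\le L\le L_*$, so $\psi(L)\le3\Psi/N$. If $\Lambda\psi(L)^2>1$, then $\Psi\ge N/(3\sqrt\Lambda)$ and the claim is again trivial. Moreover, $N/P\le p^{3/2}$ and $\tau\le p$ imply $L_*\le p$. We may therefore apply Lemma 2.

The expected regret is the expected sum of the regrets of the policy distributions played. The failure event of Lemma 2 contributes at most $C$ to this sum, so we work on its complement.

Each epoch lasts at most $G=2(j_*+1)ML\le CdL_*\log^2N$ episodes. Fix an epoch $e$, and let $P_e$ be the variation over this epoch and the next. Then $\sum_eP_e\le2P$. By Lemma 3(ii), there are $\bar f\in\mathcal F$ and $\delta_e\in\mathcal A$ such that, throughout both epochs,
$$\|f_n^*-\bar f\|_\infty\le\delta_e\le C\big(\sqrt{d/N}+P_e\big).$$

Let $J_j=\max_{\pi\in\Pi_j}J(\pi,\bar f)$, and consider a completed phase $j$. If a maximizer is eliminated, Lemma 5 shows that the best policy for $\hat f_j$, which survives, has value at least $J_j-12\lambda\delta_e$ under $\bar f$. In either case $J_{j+1}\ge J_j-12\lambda\delta_e$. By Lemma 5 again, every $\pi\in\Pi_{j+1}$ satisfies
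$$J(\pi,\bar f)\ge J_j-\frac{8\lambda\varepsilon}{\eta_j}-12\lambda\delta_e\ge J_0-\frac{8\lambda\varepsilon}{\eta_j}-12(j+1)\lambda\delta_e.$$
We also have $J_0\ge\sup_{\pi\in\Pi}J(\pi,\bar f)-1/N$. By Lemma 3(i), in every episode of epochs $e$ and $e+1$, each $\pi\in\Pi_{j+1}$ therefore has regret at most
$$8\lambda\varepsilon/\eta_j+C\lambda\delta_e\log N.\tag{6}$$

We now add up the costs.

- The first epoch costs at most $CG$.
- Exploration in phase $0$ has probability at most $1/N$, and costs at most $C$ over all epochs.
- Exploration in phase $j+1$ has probability $2\eta_j$. By (6), it costs at most $16\lambda\varepsilon+C\lambda\delta_e\log N$ per episode.
- Since $\eta_{j_*}=1$, the incumbent of epoch $e+1$ costs at most $8\lambda\varepsilon+C\lambda\delta_e\log N$ per episode.

These bounds use only completed phases, so they also cover an unfinished last epoch. Summing them gives
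$$\mathbb ER_N\le C\Big[G+\lambda\varepsilon N+\lambda\big(\sqrt{dN}+GP\big)\log N\Big].$$
We have $\lambda\le C\sqrt{d\log N}$, $\varepsilon N\le C\sqrt d\,\Psi\log N$, $\sqrt N\le\Psi$, and $G\le GP\le Cd\,\Psi\log^2N$. Hence $\mathbb ER_N\le Cd^{3/2}(\log N)^{7/2}\Psi$, and $d\le1+\gamma_N$ gives the theorem. ∎
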